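# Explained energy of block constrained orthogonal matching pursuit under bounded concurvity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task additive models with shared transfer functions describe each task by one candidate function per covariate. Fawzi, Sinn and Frossard select these functions with Block Constrained Orthogonal Matching Pursuit (BC-OMP), and note that the block constraint never spoils an exact recovery achieved by OMP. We ask what the constraint costs when recovery is not exact. Let $p$ be the number of covariates, and let $\kappa>1$ bound the condition number that measures their concurvity. We prove that the worst-case ratio between the norms of the optimal fit and of the BC-OMP fit is
$$\frac{\sqrt\kappa-1}{\pi}\,\ln\ln p+O_\kappa(1).$$
Hence BC-OMP can explain a vanishing fraction of a noiseless signal in a dictionary that is arbitrarily close to an orthonormal basis, while OMP explains a constant fraction. We also determine the dependence on the coherence, and the order of the ratio when the conditioning varies with $p$. The same iterated logarithm governs forward regression under matroid constraints. Finally, visiting the covariates in a fixed order turns $\ln\ln p$ into $\ln p$, whereas a simple rescaling of the selection rule removes the dependence on $p$.

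**Index Terms.** Additive models, concurvity, orthogonal matching pursuit, matroid constraints, triangular truncation.

## I. Introduction

Additive models write a response as a sum of univariate transfer functions, each of which can be plotted and inspected [1]. To keep such inspection feasible with thousands of tasks, Fawzi, Sinn and Frossard [2] let all tasks draw their transfer functions from small shared sets, one set per covariate. Fitting a task then amounts to sparse coding with one atom in each block of a dictionary. Their algorithm, BC-OMP, runs Orthogonal Matching Pursuit (OMP) [3] and closes a block as soon as one of its atoms is selected.

The analysis in [2] concerns noiseless signals and very weakly correlated blocks. In that setting the constraint is harmless, since BC-OMP succeeds whenever OMP does. In applications, however, signals are noisy, covariates are dependent, and the dictionary is still being learned. One would then like to know *how much of the explainable energy BC-OMP explains, and whether closing blocks can reduce it*.

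We answer this question in terms of the concurvity of the covariates. For a fixed condition number $\kappa$, the worst-case fraction is asymptotic to
$$\frac{\pi^2}{(\sqrt\kappa-1)^2(\ln\ln p)^2}.$$
This guarantee holds for every signal, however many candidates each block contains and however similar they are. The fraction does tend to zero for every $\kappa>1$, even without noise. We also obtain a formula, sharp up to absolute constants, that connects this regime to a polynomial loss under strong concurvity.

Greedy sparse approximation has been analyzed from several angles. Tropp [4] gives coherence conditions for OMP. Das and Kempe [5] show that OMP and forward regression explain a fraction of the optimal energy that depends only on a smallest sparse eigenvalue. Their analysis uses weak submodularity and concerns a cardinality constraint, whereas the constraint of BC-OMP is a partition matroid. For matroids, constant factors are achieved by a randomized greedy algorithm [6], [7] and by local search [7]. For the standard greedy algorithm, the guarantee of [8] decays like $p^{-1/2}$ in rank $p$. Ward and Feldman [9] recently ruled out a constant factor, and Zhang et al. [10] gave matching upper and lower bounds. These last results concern the class of all weakly submodular functions. For least squares with a bounded condition number, we show that the exact rate is $(\ln\ln p)^{-2}$. To our knowledge, neither the upper nor the lower bound was known.

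Sec. II fixes notation and recalls BC-OMP. Sec. III defines the quantities under study. Sec. IV states the main results, and Sec. V treats other selection rules. Sec. VI concludes, and the proofs are in the Appendix.

## II. Preliminaries

### A. Notations

We write $[p]=\{1,\dots,p\}$, and $\mathbf 1$ for the all-ones vector. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm. The letter $C$ and the symbols $O(\cdot)$ and $\Theta(\cdot)$ refer to absolute constants, unless a subscript shows a dependence.

### B. BC-OMP review

A dictionary $D=[D_1|\cdots|D_p]$ has $p$ blocks. The atoms $d_{j,l}\in\mathbb R^n$ of block $j$ are the candidate transfer functions of covariate $j$, evaluated at the observations and scaled to unit norm. An *admissible fit* of a signal $y$ is a linear combination of one atom from each block. As in [2], weights may have either sign, since signs are later absorbed into the transfer functions.

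BC-OMP starts from $r_0=y$ with all blocks open. For $t=1,\dots,p$, it performs two steps.

1. **Selection.** Among the atoms of the open blocks, choose $a_t$ maximizing $|\langle r_{t-1},a_t\rangle|$, and close its block.
2. **Update.** Set $r_t=y-P_ty$, where $P_t$ is the orthogonal projection onto $\operatorname{span}(a_1,\dots,a_t)$.

The output is $P_py$, and we put $P_0=0$. All our results hold for every way of breaking ties.

The coherence $\mu_{intra}$ is the largest absolute inner product between distinct atoms of one block. The coherence $\mu_{inter}$ is the largest between atoms of different blocks.

## III. Explained energy and concurvity

The energy explained by the algorithm and the explainable energy are
$$E=\|P_py\|^2,\qquad E^*=\|y\|^2-\min_{f\text{ admissible}}\|y-f\|^2 .$$
For centered data, dividing them by $\|y\|^2$ gives the usual $R^2$ statistics. We assume $E^*>0$, which implies $E>0$, and we study the *loss*
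$$\rho=\sqrt{E^*/E}.$$

**Definition 1.** Let $V_j$ be the span of block $j$, and let $0<\alpha\le1\le\beta$. The dictionary is *$(\alpha,\beta)$-conditioned* if
$$\alpha\sum_j\|v_j\|^2\le\Big\|\sum_jv_j\Big\|^2\le\beta\sum_j\|v_j\|^2\qquad\text{for all }v_j\in V_j. \tag{1}$$
It is *$\kappa$-conditioned* if this holds with $\beta/\alpha\le\kappa$.

The best constants in (1) are the extreme additive principal component eigenvalues, a classical measure of concurvity [11]. If (1) holds for the centered spline spaces of the covariates, then it holds for every dictionary built from these splines. It places no restriction on $\mu_{intra}$.

We record two elementary facts. Let $b_1,\dots,b_p$ be the atoms of an optimal fit, and let $u=\sum_jc_jb_j$ be that fit scaled to unit norm. Put $g_j=\max_l|\langle y,d_{j,l}\rangle|$. By (1) and the Cauchy–Schwarz inequality,
$$\sqrt{E^*}=\langle y,u\rangle,\qquad\|c\|\le\alpha^{-1/2},\qquad\alpha E^*\le\sum_jg_j^2. \tag{2}$$
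Next, put $\Delta_t=\|r_{t-1}-r_t\|$. The increments of the residual are orthogonal, and $r_t\perp a_t$. Therefore
$$\sum_t\Delta_t^2=E,\qquad|\langle r_{t-1},a_t\rangle|\le\Delta_t. \tag{3}$$

These facts give two baselines, both in the spirit of [5].

- **No block constraint.** Among $p$ steps of OMP, some step $s$ has $\Delta_s^2\le E/p$. Every atom has correlation at most $\Delta_s$ with $r_{s-1}$. Writing $y=P_{s-1}y+r_{s-1}$ in (2) gives $\rho\le1+\alpha^{-1/2}$.
- **No residual update.** Select in each block the atom best correlated with $y$, and project once. This thresholding explains at least $\sum_jg_j^2/\beta$, so $\rho\le\sqrt\kappa$.

Thus the loss is bounded if either the constraint or the update is removed. BC-OMP uses both.

## IV. Approximation guarantee for BC-OMP

We first recall the guarantee available for exact recovery.

**Theorem 1** ([2]). *Let $y$ be a combination, with nonzero weights, of linearly independent atoms, one from each block. If $\mu_{intra}+2(p-1)\mu_{inter}<1$, then BC-OMP returns these atoms and weights.*

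For $p\ge2$, this condition requires $p\,\mu_{inter}<1$. Our main result describes what happens as this product grows.

**Theorem 2** (Sharp loss). *Let $\kappa>1$ and $3\le\nu\le p$. Over all signals and all $\kappa$-conditioned dictionaries with $p$ blocks and $p\,\mu_{inter}\le\nu$, BC-OMP satisfies*
$$\sup\rho=\frac{\sqrt\kappa-1}{\pi}\ln\ln\nu+O_\kappa(1).$$
*When $\nu$ is large enough in terms of $\kappa$, the lower bound is realized by an instance with the following properties:*

1. *Each block consists of two orthogonal atoms, and the Gram matrix of all $2p$ atoms has its spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$.*
2. *The signal is an exact combination of one atom per block, with positive weights.*
3. *BC-OMP selects the other atom in every block.*

The choice $\nu=p$ removes the coherence assumption and gives the formula in the abstract.

For fixed $\kappa>1$, a coherence bound therefore guarantees a constant fraction of the explainable energy if and only if that bound is $O(1/p)$. The scale in Theorem 1 is needed even for this modest goal. For $\kappa=1+\varepsilon$, thresholding explains at least $\|y\|^2/(1+\varepsilon)$ on the instance of Theorem 2, while BC-OMP explains $o(\|y\|^2)$ as $\nu\to\infty$. In particular, one weights update can turn a perfect fit into a fit that explains almost nothing.

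Informally, the two logarithms arise as follows. A greedy step controls the correlations of all later blocks, so the run can be divided into $m\approx\ln p$ phases of geometrically growing length. During each phase, the correlations of the good atoms have been altered by the *earlier* phases only. This effect is the triangular part of a bounded $m\times m$ matrix, and taking a triangular part can increase the norm by a factor of about $\pi^{-1}\ln m$. In our example, the effect hides each good atom just when its block is closed.

Theorem 2 keeps the conditioning fixed. The next result is uniform in all parameters.

**Theorem 3** (Strong concurvity). *Let $0<\alpha\le1/2$, $\beta\ge2$ and $p\ge64$, and put $\bar\beta=\min\{\beta,\sqrt p\}$. Over all signals and all $(\alpha,\beta)$-conditioned dictionaries with $p$ blocks, BC-OMP satisfies*
$$\sup\frac{E^*}{E}=\Theta\!\left(\frac{\bar\beta}{\alpha}\,\Big(\ln\frac{\ln p}{\ln\bar\beta}\Big)^{2}\right).$$

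The upper inequality in (1) always holds with $\beta=p$. Hence the worst case is $\Theta(\sqrt p/\alpha)$ when only $\alpha$ is controlled. The largest eigenvalue, which is absent from the guarantee for OMP, is essential for BC-OMP.

We close this section with the origin of our tools. The logarithmic growth of triangular truncation goes back to Kwapień and Pełczyński [12]. Its constant $1/\pi$ appears in [13], and our proof of that estimate follows the circulant method of [14]. Lemma 1 below is a form of the Shisha–Mond inequality [15]. Oswald [16] showed that triangular truncation causes a logarithmic loss for relaxation methods that visit coordinates in a fixed order. In BC-OMP the order is chosen by the algorithm. This reduces the loss to an iterated logarithm, and it forces a worst-case example to control every greedy comparison.

## V. Other selection rules

The law of Theorem 2 extends to general matroids. It also extends to forward regression, which selects the feasible atom that most decreases the residual norm.

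**Corollary 1.** *Let $\kappa>1$. Consider a matroid of rank $p\ge3$ on a finite family of unit vectors. Assume that every subfamily of at most $2p$ vectors has its Gram spectrum in $[\alpha,\beta]$, where $\beta/\alpha\le\kappa$. Run OMP or forward regression, admitting only atoms that keep the selected set independent, and define $E^*$ by the best basis. For either algorithm, the worst-case loss over these instances is*
$$\frac{\sqrt\kappa-1}{\pi}\ln\ln p+O_\kappa(1).$$

We finally vary the order in which blocks are closed. Both rules below take the atom of the chosen block that is best correlated with the residual, and keep the update step of BC-OMP.

- The *fixed rule* visits the blocks in the order $1,\dots,p$.
- The *relative rule* visits the open block that maximizes $\max_l|\langle r_{t-1},d_{j,l}\rangle|/g_j$. Blocks with $g_j=0$ are visited last.

**Theorem 4** (Order of the blocks). *Let $\kappa>1$. Over all signals and all $\kappa$-conditioned dictionaries with $p$ blocks, the fixed rule has*
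$$\sup\rho=\frac{\sqrt\kappa-1}{\pi}\ln p+O_\kappa(1),$$
*and the relative rule has $\rho\le\sqrt{8\kappa}$.*

The relative rule is deterministic and has the same complexity as BC-OMP. Running both and keeping the better fit gives bounded loss together with the recovery guarantee of Theorem 1.

## VI. Conclusion

We determined how much of the explainable energy BC-OMP captures in the worst case. Under bounded concurvity, its loss grows like an iterated logarithm with leading constant $(\sqrt\kappa-1)/\pi$. Thus the block constraint can destroy the constant-factor guarantee of OMP, even for nearly orthonormal dictionaries. This growth is negligible at practical sizes, so the upper bound supports the use of BC-OMP with noisy data and very similar candidate functions. Under strong concurvity the loss can be polynomial. It remains open whether a bounded number of backfitting passes after BC-OMP removes the dependence on $p$.

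## Appendix

### A. Estimates for the upper bounds

Scale $y$ so that $E=1$, and number the blocks in the order in which they are closed. Thus $a_t$ and $b_t$ belong to block $t$. Put
$$z_t=b_t-\langle b_t,a_t\rangle a_t,\qquad Z=\Big(\sum_t\langle y,z_t\rangle^2\Big)^{1/2}.$$
Then $z_t\in V_t$, $z_t\perp a_t$ and $\|z_t\|\le1$.

Block $t$ is open at every step $s\le t$. By (3) and the selection rule, each of its atoms has correlation at most $\Delta_s$ with $r_{s-1}$. Hence
$$|\langle r_{s-1},b_t\rangle|\le\Delta_s,\qquad|\langle r_{s-1},z_t\rangle|\le2\Delta_s\qquad(s\le t). \tag{4}$$

The vector $u-\sum_tc_tz_t$ lies in the range of $P_p$, and its norm is at most $\sqrt\beta\,\|c\|$. Since $\|P_py\|=1$, (2) gives
$$\rho\le\sqrt{\beta/\alpha}+Z/\sqrt\alpha. \tag{5}$$

**Lemma 1.** *For $w\in\operatorname{span}(a_1,\dots,a_p)$ and $x\in\mathbb R^p$,*
$$\Big|\Big\langle w,\sum_tx_tz_t\Big\rangle\Big|\le(\sqrt\beta-\sqrt\alpha)\,\|w\|\,\|x\|.$$

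*Proof.* Let $A:\bigoplus_tV_t\to\mathbb R^n$ be the summation map. By (1), $G=A^*A$ has its spectrum in $[\alpha,\beta]$. Write $w=Av$ with each $v_t$ parallel to $a_t$, and put $v'=(x_tz_t)_t$. In the direct sum, $v\perp v'$ and $\|v'\|\le\|x\|$. Therefore
$$\langle Av,Av'\rangle=\big\langle G^{1/2}v,\ (G^{1/2}-\sqrt{\alpha\beta}\,G^{-1/2})v'\big\rangle .$$
We have $\|G^{1/2}v\|=\|w\|$. Moreover, $|s-\sqrt{\alpha\beta}/s|\le\sqrt\beta-\sqrt\alpha$ for $s\in[\sqrt\alpha,\sqrt\beta]$. The claim follows. ∎

**Lemma 2.** *Let $I_1,\dots,I_m\subseteq[p]$ be disjoint, and let $0\le n_1\le\dots\le n_m\le p$. Then*
$$\Big(\sum_{i=1}^m\sum_{t\in I_i}\langle P_{n_i}y,z_t\rangle^2\Big)^{1/2}\le(\sqrt\beta-\sqrt\alpha)\Big(\frac{\ln m}{\pi}+C\Big).$$

*Proof.* Put $n_0=0$ and $w_h=(P_{n_h}-P_{n_{h-1}})y$. These vectors are orthogonal, and $\sum_h\|w_h\|^2\le1$. Fix a unit vector $x$ and put $u_i=\sum_{t\in I_i}x_tz_t$. By duality, it suffices to bound $S=\sum_{h\le i}\langle w_h,u_i\rangle$.

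For complex $\omega$ with $|\omega|=1$, define
$$F(\omega)=\sum_{i,h}\omega^{i-h}\langle w_h,u_i\rangle .$$
A real matrix has the same norm on complex vectors, so Lemma 1 extends to complex scalars. Applied to $\sum_h\omega^{-h}w_h$ and $\sum_i\omega^iu_i$, it gives $|F(\omega)|\le\sqrt\beta-\sqrt\alpha$.

Let $\omega_j=\exp(\pi\sqrt{-1}\,(2j-1)/m)$ for $j\in[m]$, and put $\xi_j=m^{-1}\sum_{e=0}^{m-1}\omega_j^{-e}$. Since $\omega_j^m=-1$, Fourier inversion gives
$$\sum_j\xi_j\omega_j^d=\begin{cases}1,&0\le d<m,\\-1,&-m<d<0.\end{cases}$$
Hence $2S=F(1)+\sum_j\xi_jF(\omega_j)$. Finally,
$$\sum_j|\xi_j|=\sum_{j=1}^m\frac1{m\sin\big(\pi(2j-1)/(2m)\big)}=\frac2\pi\ln m+O(1),$$
because $1/\sin\theta=1/\theta+1/(\pi-\theta)+O(1)$ on $(0,\pi)$. ∎

**Lemma 3.** *Let $k,m\ge1$ and $R\ge2$ be integers with $kR^m\ge p$. Then*
$$Z\le(\sqrt\beta-\sqrt\alpha)\Big(\frac{\ln m}\pi+C\Big)+2\sqrt R+2+\frac{2(k-1)\mu_{inter}}{\sqrt\alpha}.$$

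*Proof.* Partition $[p]$ into $I_0=[k]\cap[p]$ and the sets $I_i=(kR^{i-1},kR^i]\cap[p]$ for $i\in[m]$. Discard the empty sets.

For $t\in I_0$, write $y=r_{t-1}+P_{t-1}y$. By (3) and (4), the vector $(\langle r_{t-1},z_t\rangle)_{t\in I_0}$ has norm at most 2. By (1), the coefficients of $P_{t-1}y$ on $a_1,\dots,a_{t-1}$ have $\ell_1$ norm at most $\sqrt{(k-1)/\alpha}$. Also, $|\langle a_s,z_t\rangle|\le2\mu_{inter}$ for $s\ne t$. Since $P_0y=0$, the vector $(\langle P_{t-1}y,z_t\rangle)_{t\in I_0}$ has norm at most $2(k-1)\mu_{inter}/\sqrt\alpha$.

For $i\ge1$, choose $s_i\in I_{i-1}$ with the smallest $\Delta_{s_i}$. For $t\in I_i$, write $y=r_{s_i-1}+P_{s_i-1}y$. Since $|I_i|\le R|I_{i-1}|$, (4) gives
$$\sum_{i\ge1}\sum_{t\in I_i}\langle r_{s_i-1},z_t\rangle^2\le4\sum_{i\ge1}|I_i|\Delta_{s_i}^2\le4R\sum_s\Delta_s^2=4R .$$
Lemma 2, with $n_i=s_i-1$, bounds the remaining terms. The triangle inequality completes the proof. ∎

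### B. Dictionaries for the lower bounds

Assume that $0<\alpha<1<\beta$ and
$$1\le\frac{\beta-1}{1-\alpha}\le2\beta. \tag{6}$$
This holds when $\alpha=1/\beta$, and also when $\alpha\le1/2$ and $\beta\ge2$. Put $\gamma=\sqrt{(1-\alpha)(\beta-1)}$, so that $\gamma^2\le\beta$.

**The dictionary.** Given an $m\times m$ matrix $H$ with $\|H\|\le1$, define
$$\Gamma=\begin{pmatrix}I&\gamma H^T\\ \gamma H&\alpha I+(\beta-1)HH^T\end{pmatrix}=\alpha I+XX^T,\qquad X=\begin{pmatrix}\sqrt{1-\alpha}\,I\\ \sqrt{\beta-1}\,H\end{pmatrix}.$$
Since $X^TX\preceq(\beta-\alpha)I$, the spectrum of $\Gamma$ lies in $[\alpha,\beta]$. Let $\Gamma_{ih}$ be its $2\times2$ submatrix with rows $i,m+i$ and columns $h,m+h$.

Split $[p]$ into consecutive groups $J_1,\dots,J_m$ of sizes $k_i\ge2\beta+1$. Define a symmetric matrix $G$ by its $2\times2$ blocks:
$$G_{tt'}=\begin{cases}I_2,&t=t',\\ (\Gamma_{ii}-I_2)/(k_i-1),&t\ne t'\text{, both in }J_i,\\ \Gamma_{ih}/\sqrt{k_ik_h},&t\in J_i,\ t'\in J_h,\ i\ne h.\end{cases}$$
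The space $(\mathbb R^2)^p$ splits into orthogonal invariant subspaces of two kinds.

- On vectors of the form $x_t=k_i^{-1/2}\xi_i$ for $t\in J_i$, the matrix $G$ acts as $\Gamma$ acts on $\xi$.
- On vectors supported in $J_i$ with $\sum_tx_t=0$, it acts as $I_2-(\Gamma_{ii}-I_2)/(k_i-1)$. The eigenvalues of this matrix lie between $1-(\beta-1)/(2\beta)$ and $2-\alpha$, hence in $[\alpha,\beta]$ by (6).

Thus the spectrum of $G$ lies in $[\alpha,\beta]$. Let $a_1,b_1,\dots,a_p,b_p$ be vectors with Gram matrix $G$, and let block $t$ be $\{a_t,b_t\}$. Each block is orthonormal, so the dictionary is $(\alpha,\beta)$-conditioned. The vectors $a_t$ are orthonormal, and
$$\mu_{inter}\le\frac{\beta}{\min_ik_i-1}. \tag{7}$$
All atoms can be taken centered, by placing them in $\mathbf 1^\perp\subset\mathbb R^{2p+1}$.

**The signal.** Given $\tau\in\mathbb R^m$, let $y$ be the unique vector in the span of the atoms such that
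$$\langle y,a_t\rangle=k_i^{-1/2},\qquad\langle y,b_t\rangle=\tau_i\,k_i^{-1/2}\qquad(t\in J_i). \tag{8}$$
An algorithm that selects all the $a_t$ explains $E=m$. If $H^T\mathbf 1=0$, the admissible vector $\sum_ik_i^{-1/2}\sum_{t\in J_i}b_t$ has squared norm $\alpha m$, and its inner product with $y$ is $\mathbf 1^T\tau$. In that case such an algorithm has
$$\rho\ge\frac{\mathbf 1^T\tau}{m\sqrt\alpha}. \tag{9}$$

**Lemma 4.** *Suppose that $k_1<\dots<k_m$, and that for all $s\le i$ in $[m]$ and $s'\in\{s-1,s\}$,*
$$\Big|\tau_i-\gamma\sum_{h\le s'}H_{ih}\Big|\le\frac12\sqrt{k_i/k_s}. \tag{10}$$
*Then BC-OMP selects all the atoms $a_t$. So does block constrained forward regression.*

*Proof.* Assume inductively that the selected atoms are the $a_t$ of $J_1,\dots,J_{s-1}$, together with $q<k_s$ of the $a_t$ of $J_s$. Let $r$ be the residual. For an open block $t\in J_i$, orthonormality of the $a_t$ gives $\langle r,a_t\rangle=k_i^{-1/2}$ and
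$$\sqrt{k_i}\,\langle r,b_t\rangle=\tau_i-\gamma\sum_{h<s}H_{ih}-\phi\,\gamma H_{is}. \tag{11}$$
Here $\phi=q/k_s$ if $i>s$, and $\phi=q/(k_s-1)$ if $i=s$. In both cases $\phi\in[0,1]$, so (10) gives $|\langle r,b_t\rangle|\le\frac12k_s^{-1/2}$. The largest correlation is therefore attained exactly by the remaining $a_t$ of $J_s$.

For forward regression, observe that
$$\sum_{t'}\langle b_t,a_{t'}\rangle^2\le\frac{\gamma^2\sum_hH_{ih}^2}{k_i-1}\le\frac12 .$$
Selecting $b_t$ thus decreases the squared residual by at most $2\langle r,b_t\rangle^2\le1/(2k_s)$. Selecting $a_t$ with $t\in J_i$ decreases it by $1/k_i$. The same atoms are chosen. ∎

**The cotangent matrix.** For $m\ge3$, let
$$K_{ih}=\frac1m\cot\frac{\pi(i-h)}m\quad(i\ne h),\qquad K_{ii}=0,\qquad\sigma_i=\sum_{h<i}K_{ih}.$$
The matrix $K$ is circulant and antisymmetric, and $K\mathbf 1=K^T\mathbf 1=0$. Its other eigenvalues follow from the classical identity
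$$\sum_{d=1}^{m-1}\cot\frac{\pi d}m\,\sin\frac{2\pi jd}m=m-2j\qquad(0<j<m).$$
They have modulus $|1-2j/m|$, so $\|K\|\le1$.

We have $\sigma_i=\sigma_{m+1-i}\ge0$ and $\sigma_2>0$. Since $\cot\theta=1/\theta+O(1)$ on $(0,\pi/2]$,
$$\sigma_i=\frac1\pi\ln\min\{i,m+1-i\}+O(1).$$
Together with $\sum_{i\le m}\ln^2(m/i)\le2m$, this gives
$$\Big\|\sigma-\frac{\ln m}\pi\mathbf 1\Big\|=O(\sqrt m),\qquad\max_i\sigma_i=O(\ln m). \tag{12}$$
In particular, the mean $\bar\sigma$ of the $\sigma_i$ equals $\pi^{-1}\ln m+O(1)$. It is positive, so $\bar\sigma=\Theta(\ln m)$ for all $m\ge3$.

**Geometric group sizes.** Given an integer $k\ge1$, put
$$R=\lceil9\beta\rceil,\qquad m=\lfloor\log_R(p/k)\rfloor-1,\qquad k_i=kR^i\ \ (i<m),\qquad k_m=p-\sum_{i<m}k_i. \tag{13}$$
We use this choice only when $m\ge3$. Then $k_m\ge kR^m$, and (7) gives $\mu_{inter}\le1/k$.

For $s\le i$ and $s'\in\{s-1,s\}$, the entries of $K$ being bounded by 1, we have
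$$\Big|\gamma\sigma_i-\gamma\sum_{h\le s'}K_{ih}\Big|\le\gamma(i-s).$$
Since $\sqrt R\ge1+2\gamma$, we also have
$$\frac12+\gamma(i-s)\le\frac12(1+2\gamma)^{i-s}\le\frac12\sqrt{k_i/k_s}. \tag{14}$$
Thus $H=K$ and $\tau=\gamma\sigma$ satisfy (10) with a margin of $1/2$.

### C. Proof of Theorem 2

*Upper bound.* Apply Lemma 3 with $k=\lceil p/\nu\rceil$, $R=2$ and $m=\lceil\log_2\nu\rceil$. Then $(k-1)\mu_{inter}\le1$. Since $1/\alpha\le\beta/\alpha\le\kappa$, (5) yields
$$\rho\le\frac{\sqrt\kappa-1}\pi\ln\ln\nu+O(\kappa).$$

*Lower bound.* As $\rho\ge1$, we may assume that $\nu$ is large in terms of $\kappa$. Take $\beta=\sqrt\kappa$ and $\alpha=1/\beta$, so that $\gamma/\sqrt\alpha=\sqrt\kappa-1$. Use (13) with $k=\lceil p/\nu\rceil$. Then $p\,\mu_{inter}\le\nu$ and $\ln m=\ln\ln\nu+O_\kappa(1)$.

We modify $K$ by a rank-one matrix to make the signal exactly representable. Put $\lambda=(\gamma\sigma+\frac14\mathbf 1)/\alpha$, which has positive entries. By (12) and $K^T\mathbf 1=0$,
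$$\|\lambda\|=\Theta_\kappa(\sqrt m\ln m),\qquad\max_i\lambda_i=O_\kappa(\ln m),\qquad\|K^T\lambda\|=O_\kappa(\sqrt m). \tag{15}$$
Let $\Pi$ be the orthogonal projection onto $\lambda^\perp$, and set
$$H=\Pi K+\frac{\lambda\mathbf 1^T}{\gamma\|\lambda\|^2}=K+\frac{\lambda\,(\mathbf 1/\gamma-K^T\lambda)^T}{\|\lambda\|^2}.$$
The first expression gives $\gamma H^T\lambda=\mathbf 1$. For large $m$ we have $\gamma^2\|\lambda\|^2\ge m$. Using $K\mathbf 1=0$ and $\|K\|\le1$, we then obtain
$$\|Hx\|^2\le\Big(\|x\|^2-\frac{(\mathbf 1^Tx)^2}m\Big)+\frac{(\mathbf 1^Tx)^2}{\gamma^2\|\lambda\|^2}\le\|x\|^2 .$$
Hence $\|H\|\le1$. By the second expression and (15), every row of $H-K$ has $\ell_1$ norm $O_\kappa(1/\ln m)$.

Build the dictionary of Appendix B from $H$, and let
$$y=\sum_i\lambda_ik_i^{-1/2}\sum_{t\in J_i}b_t .$$
Applying $\Gamma$ to $(0,\lambda)$ shows that (8) holds with
$$\tau=\alpha\lambda+(\beta-1)HH^T\lambda=\gamma\sigma+\frac14\mathbf 1+\frac{\beta-1}\gamma(H-K)\mathbf 1 .$$
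Compared with the pair $(K,\gamma\sigma)$, the left side of (10) changes by at most $\frac14+O_\kappa(1/\ln m)$. For large $m$, this is within the margin given by (14).

By Lemma 4, BC-OMP selects every $a_t$, so $E=m$. On the other hand,
$$E^*=\|y\|^2\ge\alpha\|\lambda\|^2\ge\gamma^2\|\sigma\|^2/\alpha .$$
By (12),
$$\rho\ge(\sqrt\kappa-1)\frac{\|\sigma\|}{\sqrt m}=\frac{\sqrt\kappa-1}\pi\ln\ln\nu+O_\kappa(1).$$
The instance has the three stated properties. ∎

### D. Proof of Theorem 3

Put $\ell=\ln p/\ln\bar\beta$, so that $\ell\ge2$.

*Upper bound.* If $\beta\le\sqrt p$, apply Lemma 3 with $k=1$, $R=\lceil\beta\rceil$ and $m=\lceil\ell\rceil$. Then (5) gives $\rho=O(\sqrt{\beta/\alpha}\,\ln\ell)$.

If $\beta>\sqrt p$, then $\ell=2$. Keep the conventions of Appendix A. Put $k=\lceil\sqrt p\rceil$, and choose $s\le k$ with $\Delta_s^2\le1/k$. For $t\ge s$, (4) gives $\langle r_{s-1},b_t\rangle^2\le1/k$. For $t<s$,
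$$|\langle r_{s-1},b_t\rangle|\le|\langle y,b_t\rangle|+\|P_{s-1}y\|\le\Delta_1+1\le2 .$$
Hence $\sum_t\langle r_{s-1},b_t\rangle^2\le p/k+4(k-1)\le5\sqrt p$. Writing $y=P_{s-1}y+r_{s-1}$ in (2) gives $\rho\le1+(5\sqrt p/\alpha)^{1/2}$, as required.

*Lower bound.* Decreasing $\beta$ only shrinks the class of dictionaries. We may therefore run the construction of Appendix B with any $\beta'\in[2,\bar\beta]$ in place of $\beta$. Then $\beta'/4\le\gamma^2\le\beta'$.

If $\ell\ge100$, take $\beta'=\bar\beta$, $H=K$ and $\tau=\gamma\sigma$, and use (13) with $k=1$. Since $R\le\bar\beta^5$, we have $m\ge\ell/5-2\ge\sqrt\ell$. Lemma 4 and (9) give $\rho^2\ge\gamma^2\bar\sigma^2/\alpha$. This is at least a constant times $\bar\beta(\ln\ell)^2/\alpha$.

If $\ell<100$, take $\beta'=\min\{\bar\beta,\sqrt p/4\}$, which is at least 2. Use three groups, of sizes
$$k_1=\lceil2\beta'\rceil+1,\qquad k_2=k_1+1,\qquad k_3=p-k_1-k_2 .$$
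Then $k_2\le4\beta'$ and $k_3\ge8\beta'^2\ge2\gamma^2k_2$. Set
$$H=\frac1{\sqrt2}\begin{pmatrix}0&-1&0\\0&0&0\\0&1&0\end{pmatrix},\qquad\tau=\Big(0,\,0,\,\frac\gamma{\sqrt2}\Big)^T .$$
Here $\|H\|=1$ and $H^T\mathbf 1=0$. The left side of (10) vanishes unless $i=3$ and $s\le2$. In that case it is at most $\gamma/\sqrt2\le\frac12\sqrt{k_3/k_2}$. Lemma 4 and (9) give
$$\rho^2\ge\frac{\gamma^2}{18\alpha}\ge\frac{\bar\beta}{288\,\alpha}.$$
This suffices because $\ell$ is bounded. ∎

### E. Proof of Corollary 1

The lower bound follows from the instance of Theorem 2 with $\nu=p$. Its constraint is a partition matroid, its full Gram matrix has condition number at most $\kappa$, and Lemma 4 covers both algorithms.

For the upper bound, let $a_1,\dots,a_p$ be the selected basis. Order an optimal basis as $b_1,\dots,b_p$ so that $b_t$ can be added to $\{a_1,\dots,a_{t-1}\}$. This is done by choosing $b_p,b_{p-1},\dots$ in turn with the augmentation axiom. Then $b_t$ is feasible at every step $s\le t$.

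It follows that $|\langle r_{s-1},b_t\rangle|\le\Delta_s$ for $s\le t$. For OMP, this follows from (3). For forward regression, it holds because adding $b_t$ would decrease the squared residual by at least $\langle r_{s-1},b_t\rangle^2$.

Now put $z_t=0$ if $b_t$ is a selected atom, and $z_t=b_t$ otherwise. Then (4) and (5) hold as before. In Lemma 1, let $A$ be the matrix whose columns are the distinct atoms among the $a_t$ and $b_t$. The two coefficient vectors have disjoint supports and are thus orthogonal, so the proof is unchanged. Lemma 2 follows, and so does Lemma 3 with $k=1$. Taking $R=2$ and $m=\lceil\log_2p\rceil$ gives the result. ∎

### F. Proof of Theorem 4

*Fixed rule.* Inequality (4) still holds for $s=t$. Inequality (5) and Lemma 2 do not depend on the selection rule. Write $y=r_{t-1}+P_{t-1}y$, and apply Lemma 2 with $I_t=\{t\}$ and $n_t=t-1$. This gives
$$Z\le2+(\sqrt\beta-\sqrt\alpha)\Big(\frac{\ln p}\pi+C\Big),$$
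and (5) yields the upper bound.

For the lower bound, we may assume that $p$ is large in terms of $\kappa$. Take $\beta=1/\alpha=\sqrt\kappa$, and use $m=\lfloor p/\lceil2\beta+1\rceil\rfloor$ groups of sizes at least $2\beta+1$. Let $H=K$ and $\tau=\gamma\sigma$. By induction and (11) with $i=s$, the atom $b_t$ is orthogonal to the residual when its block is visited, whereas $a_t$ is not. All the $a_t$ are therefore selected, and (9) gives
$$\rho\ge(\sqrt\kappa-1)\,\bar\sigma=\frac{\sqrt\kappa-1}\pi\ln p+O_\kappa(1).$$

*Relative rule.* Number the blocks in the order of their visit. Let $e_t$ be an atom of block $t$ with $|\langle y,e_t\rangle|=g_t$. Let $s$ be the first step at which $g_s=0$ or the selected ratio is below $1/2$, and put $s=p+1$ if there is no such step.

For $t<s$, (3) gives $g_t\le2\Delta_t$. For $t\ge s$, either $g_t=0$ or $|\langle r_{s-1},e_t\rangle|<g_t/2$. In both cases $g_t\le2|\langle P_{s-1}y,e_t\rangle|$. By (1), the Gram matrix of the $e_t$ has norm at most $\beta$. With (2), we obtain
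$$\alpha E^*\le\sum_tg_t^2\le4E+4\beta E\le8\beta E .$$
Hence $\rho^2\le8\kappa$. ∎
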